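# A short proof of the oracle property of broken adaptive ridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The broken adaptive ridge (BAR) estimator is the limit of a sequence of reweighted ridge regressions. The proof of its oracle property by Dai, Chen, Sun, Liu and Li (2018) analyzes the zero and nonzero coefficients separately and joins the two analyses by a perturbation argument. We show that the whole update is a contraction on a convex set that leaves the zero coefficients unrestricted. The key step is a bound on its derivative, obtained by completing a square. Existence, uniqueness and exact sparsity then follow from one application of Banach's fixed point theorem. The proof needs fewer growth conditions than the original and gives a geometric rate of convergence. We also make explicit three qualifications on which the original proof relies, and show that the theorem is false if any one of them is omitted.

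**Keywords:** Adaptive ridge; Contraction mapping; Oracle property; Variable selection

## 1. Introduction

A variable selection method has the oracle property if it identifies the zero coefficients with probability tending to one and estimates the others as well as if the true model were known. Familiar examples are SCAD [3] and the adaptive Lasso [14]. Another way to obtain sparsity is to repeat ridge regression, weighting each coefficient by the inverse square of its previous estimate. This scheme is related to the FOCUSS algorithm [5] and was developed for variable selection in [4, 10]. Dai et al. [2] named its limit the broken adaptive ridge (BAR) estimator. Their main theorem is its oracle property in linear models of diverging dimension.

The proof in [2] has three parts. First, a block decomposition of the inverse Gram matrix is used to show that the estimates of the zero coefficients shrink at each step, within a small ball around the true parameter. Second, the update for the true submodel is shown to be a contraction, and its fixed point is studied by resolvent expansions. Third, uniform continuity and a recursion with vanishing errors link the actual iteration to the submodel iteration.

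The separate treatment of the two blocks recurs in extensions to survival data [9, 13], and we know of no earlier proof that avoids it. Among other related work, Sun et al. [12] give an analogue of the theorem for censored linear regression, and Ho and Masuda [6] study a fixed number of iterations. Cubadda et al. [1] derive error rates for vector autoregressions from the fixed point equations, and check local stability one coordinate at a time.

This paper replaces the three parts by a single contraction argument. The weights diverge as a coefficient approaches zero, but the update remains smooth there. Our main observation, Lemma 1, is that its derivative is bounded everywhere by a multiple of the largest inner product between a predictor and the residual. The bound makes no distinction between large and small coefficients. The usual error bound for ridge regression then shows that the derivative is small.

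Two ingredients are borrowed. The division-free form of the update appears in [2, Remark 1] and [10] as a numerical device; multiplicative parametrizations are also used to smooth sparse regression problems in [7, 11]. The idea of differentiating the normal equations is applied to the true submodel in [2, Lemma 2]. No result of these papers is assumed.

Section 2 defines the estimator, and Section 3 states the theorem and compares it with the statement in [2]. Section 4 gives counterexamples that justify the differences. Section 5 concludes. The complete proof is in the Appendix.

## 2. Broken adaptive ridge estimator

Let $y=X\beta_0+\varepsilon$, where $X$ is a nonrandom $n\times p_n$ matrix, and put $G=X^\top X$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_\infty$ for the maximum norm. Given $\xi_n,\lambda_n>0$, the BAR iteration is
$$
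\hat\beta^{(0)}=(G+\xi_nI)^{-1}X^\top y,\qquad \hat\beta^{(k)}=g(\hat\beta^{(k-1)}),
$$
where
$$
g(u)=(G+\lambda_nU^{-2})^{-1}X^\top y,\qquad U=\operatorname{diag}(u). \tag{1}
$$
The BAR estimator is $\hat\beta^*=\lim_{k\to\infty}\hat\beta^{(k)}$. Its value when the limit does not exist is immaterial and may be set to zero.

**Remark 1.** [Zero coordinates] Formula (1) requires every $u_j$ to be nonzero. For such $u$ it agrees with
$$
g(u)=U(UGU+\lambda_nI)^{-1}UX^\top y, \tag{2}
$$
which we take as the definition on all of $\mathbb R^{p_n}$. The matrix $UGU+\lambda_nI$ is always positive definite, so $g$ is infinitely differentiable on $\mathbb R^{p_n}$.

## 3. Large-sample properties of BAR

### 3.1. Oracle property

Write $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where the $q_n\ge1$ entries of $\beta_{01}$ are nonzero, and split $\hat\beta^*$ into $\hat\beta_1^*$ and $\hat\beta_2^*$ accordingly. Let $X_1$ consist of the first $q_n$ columns of $X$, with rows $w_1^\top,\dots,w_n^\top$, and let $\Sigma_{n1}=X_1^\top X_1/n$. Put
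$$
a_{0n}=\min_{j\le q_n}|\beta_{0j}|,\qquad a_{1n}=\max_{j\le q_n}|\beta_{0j}|.
$$
(The author manuscript of [2] has "min" in both definitions, an evident misprint.) Conditions (C1)–(C3) below are those listed in [2]. Condition (C4) is assumed in Lemma 1 of that paper.

- **(C1)** The errors $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.
- **(C2)** For some constant $C>1$ and all $n$, the eigenvalues of $G/n$ lie between $1/C$ and $C$.
- **(C3)** $p_nq_n/\sqrt n\to0$, $\ \xi_na_{1n}/\sqrt n\to0$, $\ (p_n/n)^{1/2}/a_{0n}\to0$ and $\lambda_na_{1n}(q_n/n)^{1/2}/a_{0n}^2\to0$.
- **(C4)** $p_n/\lambda_n\to0$.

The update and the least squares estimator for the true submodel are
$$
f(\alpha)=\{X_1^\top X_1+\lambda_n\operatorname{diag}(\alpha)^{-2}\}^{-1}X_1^\top y,\qquad
\hat\alpha_{\rm LS}=(X_1^\top X_1)^{-1}X_1^\top y.
$$
Define the closed convex sets
$$
K_1=\{\alpha\in\mathbb R^{q_n}:\alpha_j/\beta_{0j}\ge 1/2\text{ for all }j\le q_n\},\qquad K=K_1\times\mathbb R^{p_n-q_n}.
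$$
For nonzero $b_n\in\mathbb R^{q_n}$, let $s_n^2=\sigma^2b_n^\top\Sigma_{n1}^{-1}b_n$. The standardized error of the oracle estimator is
$$
T_n=\sqrt n\,s_n^{-1}b_n^\top(\hat\alpha_{\rm LS}-\beta_{01})=\sum_{i=1}^nc_{ni}\varepsilon_i,\qquad
c_{ni}=\frac{b_n^\top\Sigma_{n1}^{-1}w_i}{\sqrt n\,s_n}.
$$

**Theorem 1 (Oracle property).** *Suppose that (C1)–(C4) hold.*

*(i) With probability tending to one, $f$ has exactly one fixed point $\hat\alpha$ in $K_1$, the BAR estimator exists, and*
$$
\hat\beta_1^*=\hat\alpha,\qquad \hat\beta_2^*=0.
$$
*On the same event, every initial value in $K$ leads to this limit.*

*(ii) In probability, $\sqrt n\,\|\hat\beta_1^*-\hat\alpha_{\rm LS}\|\to0$. For any nonzero vectors $b_n$,*
$$
\sqrt n\,s_n^{-1}b_n^\top(\hat\beta_1^*-\beta_{01})=T_n+o_p(1). \tag{3}
$$
*Thus the left side converges in distribution to $\mathcal N(0,1)$ if and only if $T_n$ does. This is the case if the errors are normal, or if the array $(c_{ni}\varepsilon_i)$ satisfies Lindeberg's condition. The latter holds for every choice of $b_n$ when*
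$$
\max_{i\le n}\|w_i\|^2/n\to0. \tag{4}
$$

### 3.2. Relation to the original statement

Theorem 1 is Theorem 1 of [2], with three qualifications moved from its proof into its statement.

(a) *Size of the penalty.* Lemma 1 of [2] assumes a sequence $\delta_n\to\infty$ with $p_n\delta_n^2/\lambda_n\to0$. Such a sequence exists exactly when (C4) holds.

(b) *Region of uniqueness.* Lemma 2 of [2] gives uniqueness in the ball of radius $\delta_n(p_n/n)^{1/2}$ about $\beta_{01}$. This radius is $o\{(\lambda_n/n)^{1/2}\}$, and hence $o(a_{0n})$ by (C3) and $\lambda_n\to\infty$. The ball therefore lies in $K_1$ for large $n$, so our uniqueness assertion is stronger.

(c) *Lindeberg's condition.* After (A.25), the proof in [2] applies the Lindeberg–Feller theorem to $T_n$ without checking its hypothesis. Part (ii) identifies exactly when the normal limit holds. Condition (4) is the usual small-leverage condition [8]; under (C3) it holds whenever the entries of $X_1$ are uniformly bounded.

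**Remark 2.** [Weaker conditions and rate] Our proof does not use $p_nq_n/\sqrt n\to0$. It uses the last condition of (C3) only in the weaker form $\lambda_n(q_n/n)^{1/2}/a_{0n}\to0$. It also shows that, with probability tending to one,
$$
\|\hat\beta^{(k)}-\hat\beta^*\|\le L_n^k\,\|\hat\beta^{(0)}-\hat\beta^*\|\quad\text{for all }k,
$$
where $L_n=O_p\{(p_n/\lambda_n)^{1/2}\}$.

## 4. Examples

This section shows that none of (a)–(c) can be dropped. It plays no part in the proof.

Take $p_n=\lfloor n^{1/4}\rfloor$, $q_n=1$, $\beta_0=(1,0,\dots,0)^\top$ and $\xi_n=1$. Let the $j$th column of $X$ be $\sqrt{n/2}\,(e_{2j-1}-e_{2j})$, where the $e_i$ are the standard basis vectors of $\mathbb R^n$. The columns are centered and $G=nI$. Fix $\theta\in(0,1)$, and let the errors be symmetric with $\Pr(|\varepsilon_i|>t)=t^{-2/\theta}$ for $t\ge1$. Then (C1)–(C3) hold whenever $\lambda_n=o(\sqrt n)$, and
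$$
g_j(u)=\frac{u_j^2z_j}{u_j^2+\lambda_n/n},\qquad
\hat\beta_j^{(0)}=\frac{nz_j}{n+1},\qquad
z_j=\beta_{0j}+\frac{\varepsilon_{2j-1}-\varepsilon_{2j}}{\sqrt{2n}}.
$$

### 4.1. A penalty that is too small

Let $\lambda_n=p_n^\theta$. If $z_j\ge2(\lambda_n/n)^{1/2}$, then $u_j\ge z_j/2$ implies $g_j(u)\ge z_j/2$. In that case $\hat\beta_j^{(k)}\ge z_j/2>0$ for all $k$. For $j=2,\dots,p_n$, the events $\{z_j\ge2(\lambda_n/n)^{1/2}\}$ are independent, and each has probability at least
$$
\Pr(\varepsilon_{2j-1}\ge\sqrt{8\lambda_n},\ \varepsilon_{2j}\le0)=c/p_n,\qquad c=8^{-1/\theta}/4.
$$
So with probability at least $1-e^{-c}+o(1)$, the estimate of some zero coefficient does not tend to zero. Condition (C4) therefore cannot be omitted, or replaced by $\lambda_n\ge p_n^\theta$ for any $\theta<1$.

### 4.2. A second fixed point

Let $\lambda_n=n^{1/3}$, so that (C1)–(C4) hold. The fixed points of $f$ are the real roots of $\alpha^2-z_1\alpha+\lambda_n/n=0$. Since $z_1\to1$ in probability, there are two of them with probability tending to one. Uniqueness thus fails if no region is specified.

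### 4.3. A nonnormal limit

Keep $\lambda_n=n^{1/3}$ and take $b_n=1$. Then $T_n=(\varepsilon_1-\varepsilon_2)/(\sigma\sqrt2)$ for every $n$. This variable has polynomial tails, so by (3) the standardized BAR estimator has a nonnormal limit.

## 5. Discussion

The proof never tracks how the estimates of the zero coefficients decay. The update preserves zero coordinates, so once it is known to be a contraction on $K$, its fixed point must be sparse. This is why no block inversion, shrinking neighborhood or comparison of two iterations is needed.

Part (i) uses the errors only through $\|X^\top\varepsilon\|=O_p\{(np_n)^{1/2}\}$. It therefore also holds for dependent or heteroscedastic mean-zero errors whose covariance matrix has bounded norm. We have not addressed whether (C4) can be relaxed for light-tailed errors.

## Appendix A. Proof of the theorem

We drop the subscript $n$ from $p,q,\lambda,\xi,a_0,a_1$. Let $r(u)=X^\top\{y-Xg(u)\}$. By (1),
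$$
\lambda g(u)=U^2r(u) \tag{A.1}
$$
when $u$ has no zero coordinate, and hence for all $u$ by continuity. Write $\dot g$ for the Jacobian matrix of $g$.

**Lemma 1.** *For all $u,h\in\mathbb R^p$,*
$$
\sqrt\lambda\,\|X\dot g(u)h\|\le\|r(u)\|_\infty\|h\|.
$$

**Proof.** Put $v=\dot g(u)h$ and $R=\operatorname{diag}\{r(u)\}$. Differentiating (A.1) in the direction $h$ gives $\lambda v=2URh-U^2Gv$. Take the inner product with $Gv$:
$$
\lambda\|Xv\|^2=2(UGv)^\top Rh-\|UGv\|^2=\|Rh\|^2-\|Rh-UGv\|^2\le\|Rh\|^2.\qquad\square
$$

**Lemma 2.** *Assume (C2), and let $m=\|X^\top\varepsilon\|+\xi a_1\sqrt q+4\lambda\sqrt q/a_0$. Then $\hat\beta^{(0)}$ and all points of $g(K)$ lie within distance $Cm/n$ of $\beta_0$.*

**Proof.** For any nonnegative diagonal matrix $P$, the vector
$$
(G+P)^{-1}X^\top y-\beta_0=(G+P)^{-1}(X^\top\varepsilon-P\beta_0)
$$
has norm at most $(C/n)(\|X^\top\varepsilon\|+\|P\beta_0\|)$. For $\hat\beta^{(0)}$, take $P=\xi I$, so that $\|P\beta_0\|\le\xi a_1\sqrt q$. For $u\in K$ with no zero coordinate, take $P=\lambda U^{-2}$. Then $P\beta_0$ has $q$ nonzero entries, each of size $\lambda|\beta_{0j}|/u_j^2\le4\lambda/a_0$. Such $u$ are dense in $K$, and $g$ is continuous. $\square$

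**Proof of Theorem 1.** (i) By (C1) and (C2), $E\|X^\top\varepsilon\|^2=\sigma^2\operatorname{tr}G\le C\sigma^2np$. By (C3) and $a_0\le a_1$, the other two terms of $m$ are $o(\sqrt{nq})$ and $o(\sqrt n)$. Hence $m=O_p(\sqrt{np})$. Since $(p/n)^{1/2}/a_0\to0$ and $p/\lambda\to0$, the event
$$
\frac{Cm}{n}\le\frac{a_0}{2}\qquad\text{and}\qquad L_n:=(1+C^2)\,m\sqrt{\frac{C}{n\lambda}}<1 \tag{A.2}
$$
has probability tending to one. We work on this event.

The closed ball of radius $a_0/2$ about $\beta_0$ lies in $K$, so Lemma 2 gives $\hat\beta^{(0)}\in K$ and $g(K)\subset K$. For $u\in K$ it also gives
$$
\|r(u)\|_\infty\le\|X^\top\varepsilon-G\{g(u)-\beta_0\}\|\le(1+C^2)m.
$$
Since $\|Xv\|\ge\sqrt{n/C}\,\|v\|$ for all $v$, Lemma 1 yields $\|\dot g(u)\|\le L_n$ on $K$. As $K$ is closed and convex, $g$ is a contraction of the complete metric space $K$. By Banach's theorem it has exactly one fixed point in $K$, and the iteration converges to that point from every initial value in $K$. In particular, $\hat\beta^*$ exists and is this fixed point.

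By (2), $g(\alpha,0)=(f(\alpha),0)$ for $\alpha\in K_1$. The iteration started at $\beta_0$ therefore stays in the closed set $K_1\times\{0\}$. Its limit is $\hat\beta^*$, so $\hat\beta_2^*=0$. The same identity shows that $\alpha\in K_1$ is fixed by $f$ exactly when $(\alpha,0)$ is fixed by $g$. Thus $\hat\alpha=\hat\beta_1^*$ is the only fixed point of $f$ in $K_1$.

(ii) The eigenvalues of $\Sigma_{n1}$ lie between $1/C$ and $C$, because it is a principal submatrix of $G/n$. On the event (A.2), the equation $\hat\alpha=f(\hat\alpha)$ reads
$$
n\Sigma_{n1}(\hat\alpha_{\rm LS}-\hat\alpha)=\lambda\,(1/\hat\alpha_1,\dots,1/\hat\alpha_q)^\top.
$$
Since $|\hat\alpha_j|\ge a_0/2$, condition (C3) gives
$$
\sqrt n\,\|\hat\alpha-\hat\alpha_{\rm LS}\|\le 2C\lambda(q/n)^{1/2}/a_0\to0.
$$
Together with $\|b_n\|/s_n\le\sqrt C/\sigma$, this proves (3).

The remaining assertions are classical facts about least squares. We have $\sigma^2\sum_ic_{ni}^2=1$, so $T_n$ is exactly $\mathcal N(0,1)$ for normal errors. In general, the Lindeberg–Feller theorem gives $T_n\rightsquigarrow\mathcal N(0,1)$ under Lindeberg's condition
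$$
\sum_iE\{c_{ni}^2\varepsilon_i^2\,\mathbf 1(|c_{ni}\varepsilon_i|>t)\}\to0\quad\text{for every }t>0.
$$
This sum is at most $\sigma^{-2}E\{\varepsilon_1^2\,\mathbf 1(|\varepsilon_1|\max_i|c_{ni}|>t)\}$. The Cauchy–Schwarz inequality gives $c_{ni}^2\le C\|w_i\|^2/(n\sigma^2)$, so under (4) the sum tends to zero by dominated convergence. $\square$
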